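# Turn Graphs and the Complexity of Fare Zone Assignment on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

In fare zone assignment with hard budgets one cuts a maximum-weight set of edges of a tree so that no commodity path receives more cuts than its budget. Ferudun's note on this problem contains two unrelated polynomial cases, one by total unimodularity and one, for congestion 2, by matching. We ask which local traffic patterns make the problem easy. The *turn graph* of a vertex joins two of its edges if some commodity uses both.

For every recursively enumerable, subgraph-closed class of turn graphs and every fixed congestion $k\ge3$, the problem is polynomial if the class is bipartite or has bounded treewidth, and in no other case unless $\mathrm{FPT}=\mathrm{W}[1]$. Without a congestion bound, every non-bipartite class is NP-hard.

For fixed $k$ and turn graphs of maximum degree $d\ge2$ we give a deterministic $(d+1)/3$-approximation. Since $d\le k$, this lowers the known ratio for congestion 3 from $2$ to $4/3$. For $d=3$, no ratio below $4/3$ is achievable for all fixed $k$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Finally, the natural relaxation has integrality gap exactly $(k+1)/2$ on trees of congestion $k$, which closes an interval left by Fiorini, Luqué, Pabst and Peis.

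## 1 Introduction

### 1.1 The problem

Peis, with Pabst, Kauther and Fiorini, proposed the following model of fare zones [RSW25, p. 2992]. A tree $T=(V,E)$ carries commodities, each with a path $P_i\subseteq E$, a weight $w_i\ge0$ and an integer budget $u_i\ge0$. With $w_e=\sum_{i:e\in P_i}w_i$, the task is

$$\max\sum_{e\in E}w_ey_e\quad\text{subject to}\quad\sum_{e\in P_i}y_e\le u_i\ \text{ for all } i,\qquad y\in\{0,1\}^E.\tag{1}$$

Let $\mathrm{FZ}_k$ be this problem when the *congestion* is at most $k$, that is, when no edge is used by more than $k$ commodities. Ferudun [Fer26] solves $\mathrm{FZ}_2$ by $b$-matching, solves paths and rooted instances by total unimodularity, and shows that $\mathrm{FZ}_3$ is hard. All lower bounds in that note live on a star, and depend on the graph that records which pairs of spokes share a commodity.

Such a graph exists at every vertex of every instance. The *turn graph* $\Gamma_v$ has the edges at $v$ as its vertices, and two of them are adjacent if some $P_i$ contains both. It lists the ways in which passengers travel through the station $v$. We ask:

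*Which turn graphs make the problem easy, and is there a third tractable case?*

For a graph class $\mathcal C$, let $\mathrm{FZ}_k(\mathcal C)$ be $\mathrm{FZ}_k$ restricted to instances with all turn graphs in $\mathcal C$. We allow $k=\infty$. The *turn degree* of an instance is the largest degree in its turn graphs. It is at most the congestion and can be much smaller.

### 1.2 Results

**Theorem 1.1.** *In (a) and (b), let $\mathcal C$ be a recursively enumerable graph class closed under subgraphs.*

- (a) *Fix a finite $k\ge3$. If all graphs in $\mathcal C$ are bipartite, or if $\mathcal C$ has bounded treewidth, then $\mathrm{FZ}_k(\mathcal C)$ is solvable in polynomial time. Otherwise it is not, unless $\mathrm{FPT}=\mathrm W[1]$ (Proposition 3.1, Theorems 3.3 and 4.5).*
- (b) *$\mathrm{FZ}_\infty(\mathcal C)$ is solvable in polynomial time if all graphs in $\mathcal C$ are bipartite, and is strongly NP-hard otherwise (Proposition 3.1, Theorem 4.5).*
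- (c) *For fixed $k\ge d\ge2$, $\mathrm{FZ}_k$ with turn degree at most $d$ has a deterministic polynomial-time $(d+1)/3$-approximation. In particular $\mathrm{FZ}_k$ has a $(k+1)/3$-approximation (Theorem 5.3).*
- (d) *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For all $d\ge3$ and $\varepsilon>0$ there is a $k$ such that $\mathrm{FZ}_k$ with turn degree at most $d$ and all budgets 1 cannot be approximated in polynomial time within $\max\{4/3,(d+1)/4\}-\varepsilon$ (Theorem 6.3).*
- (e) *For every $k\ge1$, the natural linear relaxation of $\mathrm{FZ}_k$ has integrality gap exactly $(k+1)/2$ (Theorem 7.1).*

| class of turn graphs | fixed congestion $k\ge3$ | unbounded congestion |
|---|---|---|
| all bipartite | polynomial | polynomial |
| contains an odd cycle, bounded treewidth | polynomial | strongly NP-hard |
| contains an odd cycle, unbounded treewidth | not polynomial unless $\mathrm{FPT}=\mathrm W[1]$ | strongly NP-hard |

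Table 1: The classification for recursively enumerable, subgraph-closed classes.

Paths and rooted instances have bipartite turn graphs, and congestion 2 forces turn graphs of treewidth at most 2. So, on trees, each known polynomial case lies in one of the two tractable families.

The classification cannot be read off from stars. If all bipartite graphs and the triangle are allowed, then stars are easy, but trees of congestion 3 are NP-hard (Corollary 4.6). The reason is that a caterpillar of congestion 3 can express an arbitrary relation between two numbers of cuts (Lemma 4.2).

### 1.3 What is new, what is borrowed, and what is left open

The closest work is that of Fiorini, Luqué, Pabst and Peis [FLPP26], who study (1) with arbitrary nonnegative edge weights. They determine the integrality gap in terms of the smallest budget, and in terms of the congestion of the commodities of budget 1. In terms of $k$ they place the gap between $(k+1)/2$ and $(k+2)/2$. For fixed $k$ they give a $\lceil(k+1)/3\rceil$-approximation by extending the partition method of Halldórsson and Lau [HL97] to trees.

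Part (c) removes the ceiling and replaces $k$ by $d$. For $k=3$ the ratio drops from $2$ to $4/3$, and for $k=4$ from $2$ to $5/3$. Part (e) closes their interval. Like their proof, ours divides commodities into parts of budget 1. The additional step is to let these parts end inside edges. The model of [HKP⁺25], where commodities may drop out, is not treated here.

To our knowledge the dichotomies and parts (c) to (e) are new. The following ingredients are borrowed.

- The bipartite case is the classical total unimodularity of network matrices [Sch86].
- Szeider [Sze03] classified a different problem, finding a path with forbidden transitions, by the same kind of local graph.
- Part (a) uses the theorem of Grohe, Schwentick and Segoufin on constraint satisfaction [GSS01, Gro07] and the excluded grid theorem [RS86].
- Lemma 5.1 is a fractional form of the bound of Edwards and Farr [EF01, EF08] on induced series-parallel subgraphs, and uses their reductions.
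- Part (d) starts from the PCP of Minzer and Zheng [MZ24] and adapts the random sparsification of Lee and Manurangsi [LM24].

We do not determine the best ratio for turn degree $d\ge4$. The congestion in (d) grows as $\varepsilon\to0$, so we also do not claim that $4/3$ is optimal for $\mathrm{FZ}_3$ itself.

## 2 The model

Write $n=|E|$ and $S_e=\{i:e\in P_i\}$. A set $F\subseteq E$ is *feasible* if $|F\cap P_i|\le u_i$ for all $i$. Subsets of feasible sets are feasible. OPT is the largest weight of a feasible set, and a $\rho$-approximation returns weight at least $\mathrm{OPT}/\rho$. Our algorithms accept arbitrary nonnegative rational edge weights. Our lower bounds use edge weights induced by commodities, as in (1).

Suppose that $T$ is rooted. Let $D_v$ be the set of child edges of a vertex $v$. For an edge $f$, let $E_f$ consist of $f$ and all edges below it, and put

$$Z_f=E_f\cap\bigcup_{i\in S_f}P_i .$$

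A *binary CSP* on a graph or loopless multigraph has a finite set of labels for each vertex and a list of allowed pairs of labels for each edge. A labelling *satisfies* an edge if it gives the ends an allowed pair.

## 3 The two tractable cases

**Proposition 3.1.** *If all turn graphs are bipartite, then (1) is solvable in polynomial time, whatever the congestion.*

*Proof.* Orient $T$ from the root downwards so that, at every $v$, the entering and the leaving edges form a proper 2-colouring of $\Gamma_v$. This is possible because only the parent edge of $v$ has been oriented before, and the two colours may be exchanged. Every $P_i$ is now a directed path.

Substitute $y_e=\pi(\mathrm{head}(e))-\pi(\mathrm{tail}(e))$, with $\pi=0$ at the root. The budgets and the bounds $0\le y_e\le1$ become integer bounds on differences of two values of $\pi$. Such a system is totally unimodular, so linear programming gives an integral optimum [Sch86]. $\square$

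The next lemma serves both the exact and the approximation algorithm. Root $T$, and suppose that each vertex $v$ has a nonempty list $\mathcal L_v$ of subsets of $D_v$. Call $F$ *admissible at $v$* if there is an $X\in\mathcal L_v$ such that $F\cap Z_f=\emptyset$ for all $f\in D_v\setminus X$.

**Lemma 3.2.** *Let the congestion be at most $k$, and let $\Gamma_v[X]$ have treewidth at most $t$ for all $v$ and all $X\in\mathcal L_v$. A heaviest feasible set that is admissible at every vertex can be found in time $(n+1)^{O(k(t+1))}$ times a polynomial in the size of the instance and the lists.*

*Proof.* Give the root a parent edge of weight 0 that lies on no path. The *profile* of a set $F\subseteq E_e$ is $(|F\cap P_i|)_{i\in S_e}$, and there are at most $(n+1)^k$ profiles. Let $v$ be the lower end of $e$. Define $W_e(a)$ as the largest weight of a feasible $F\subseteq E_e$ with profile $a$ that is admissible at $v$ and at all vertices below $v$. If there is no such set, put $W_e(a)=-\infty$.

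We compute these values from the leaves upwards. Such an $F$ consists of a choice $y_e\in\{0,1\}$ and, for each $f\in D_v$, a set of the same kind in $E_f$, with some profile $a^f$. Note that $F\cap Z_f=\emptyset$ exactly when $a^f=0$. Conversely, these choices combine to a set counted by $W_e(a)$ if and only if, for some $X\in\mathcal L_v$:

1. $a^f=0$ for all $f\in D_v\setminus X$.
2. For every $i\in S_e$ we have $a_i\le u_i$. Moreover $a_i=y_e+a^f_i$ if $P_i$ continues into $f\in D_v$, and $a_i=y_e$ if $P_i$ ends at $v$.
3. $a^f_i+a^g_i\le u_i$ whenever $P_i$ contains two edges $f,g\in D_v$.

Indeed, every path not covered by 2 or 3 avoids $e$ and meets at most one of the sets $E_f$, so its budget is already respected.

Enumerate $a$, $y_e$ and $X$. Conditions 1 and 2 restrict single profiles $a^f$. Condition 3 links two undetermined profiles only along an edge of $\Gamma_v[X]$. Hence $w_ey_e+\sum_fW_f(a^f)$ can be maximized by the standard dynamic program on a tree decomposition of $\Gamma_v[X]$, within the stated time. The value at the added edge is the optimum, and an optimal set is recovered by backtracking. $\square$

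**Theorem 3.3.** *For fixed $k$ and $t$, $\mathrm{FZ}_k$ is solvable in polynomial time if all turn graphs have treewidth at most $t$.*

*Proof.* Apply Lemma 3.2 with $\mathcal L_v=\{D_v\}$. Every set is then admissible. $\square$

## 4 There is no third case

It is convenient to work with equations. A *system* is a tree with integer capacities $c_e\ge1$ and a list of equations $x(P_i)=u_i$, where $P_i$ is a path, $x(P_i)=\sum_{e\in P_i}x_e$, and $u_i\ge0$ is an integer. A *solution* is an integer vector with $0\le x_e\le c_e$ that satisfies all equations. Numbers are written in unary. Congestion and turn graphs are defined as before. To *block* an edge is to give it capacity 1 and add the equation $x_e=0$, which counts towards the congestion.

**Lemma 4.1.** *A system can be turned in polynomial time into an instance of (1) with all $w_i=1$ such that $\mathrm{OPT}=\sum_iu_i$ if and only if the system has a solution. The congestion and the old turn graphs are preserved, and every new turn graph has two vertices.*

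*Proof.* Replace each edge $e$ by a path of $c_e$ edges, and each equation by a commodity of weight 1 and budget $u_i$. A feasible set has weight $\sum_i|F\cap P_i|$. This equals $\sum_i u_i$ exactly when every budget is used up. Read $x_e$ as the number of cuts on the path that replaces $e$. $\square$

**Lemma 4.2 (relation gadget).** *Let $N\ge2$ and $R\subseteq\{0,\dots,N-1\}^2$. In time polynomial in $N$ one can construct a system of congestion at most 3, on a tree of maximum degree at most 3, with two edges $\alpha,\beta$ (the ports) such that:*

- (i) *the pairs $(x_\alpha,x_\beta)$ that occur in solutions are exactly those in $R$;*
- (ii) *the ports meet at a vertex of degree 2, and each lies on at most two paths.*

*Proof.* A *block* of length $s$ and capacity $c$ has a spine of consecutive edges $g_1,\dots,g_s$, and a pendant edge $h_j$ between $g_j$ and $g_{j+1}$ for each $j<s$. All its edges have capacity $c$, and its equations are

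$$x_{g_j}+x_{h_j}=c,\qquad x_{h_j}+x_{g_{j+1}}=c\qquad(1\le j<s).$$

They force all spine edges to carry one common value, which can be any of $0,\dots,c$. A path along the spine therefore sees $s$ times this value. Every edge of the block lies on at most two of these paths, and $g_s$ on at most one.

For $r=(a,b)\in R$ put $s_r=N^2+Na+b$. Join the spines of the following blocks end to end:

- for each $r\in R$, a block of length $s_r$ and capacity 1, whose value we call $z_r$;
- a block of length $N$ and capacity $N-1$, whose last spine edge is $\alpha$;
- a block of length 1 and capacity $N-1$, whose edge is $\beta$.

If $R\ne\emptyset$, add the equation that the whole spine has sum $\sum_rs_r-N^2$, a nonnegative number. It is equivalent to

$$N^2+Nx_\alpha+x_\beta=\sum_{r\in R}s_r(1-z_r).\tag{2}$$

The left side and every $s_r$ lie in $[N^2,2N^2-1]$. So (2) holds if and only if exactly one $z_r$ is 0 and the left side equals this $s_r$. The latter means $(x_\alpha,x_\beta)=r$.

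If $R=\emptyset$, require instead that the spine has sum $N^2$, which is impossible. This proves (i). The spine equation adds one path to each spine edge, which gives (ii) and the bound on the congestion. $\square$

Call a simple graph *thin* if all its degrees are 2 or 3 and no two vertices of degree 3 are adjacent.

**Lemma 4.3.** *A binary CSP on a thin graph $G$ can be turned in polynomial time into a system of congestion at most 3 that has a solution if and only if the CSP is satisfiable. One vertex of the tree, the hub, has turn graph $G$. All other vertices have degree at most 3.*

*Proof.* Adding labels that occur in no allowed pair, assume that all label sets are $\{0,\dots,N-1\}$ with $N\ge2$. Orient $G$ so that vertices of degree 3 have only outgoing arcs. We attach one edge $e_g$ to the hub for each $g\in V(G)$, and name a port of $g$ for each arc at $g$.

If $g$ has degree 3, then $e_g$ is a leaf edge of capacity $N-1$. It is the port for all three arcs.

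If $g$ has degree 2, let $R_g$ be the set of pairs of values in $\{0,\dots,N-1\}$, one value for each arc at $g$, for which some label $\lambda$ has both of these properties:

- each outgoing arc has value $\lambda$;
- each incoming arc $(s,g)$, with value $\xi$, is satisfied by the labels $N-1-\xi$ at $s$ and $\lambda$ at $g$.

Take the gadget of Lemma 4.2 for $R_g$, and join the common vertex of its ports to the hub by a blocked edge $e_g$.

For each arc $(s,g)$, require that the tree path from its port at $s$ to its port at $g$ has sum $N-1$. All edges of this path other than the two ports are blocked. The turn graph of the hub is $G$. A leaf edge $e_g$ lies on three paths, a blocked edge $e_g$ lies on two paths and its blocking path, and a gadget port gains one path. So the congestion is at most 3.

Let $\lambda$ be a satisfying labelling. For each arc $(s,g)$, give its port at $s$ the value $\lambda(s)$ and its port at $g$ the value $N-1-\lambda(s)$. This is consistent at vertices of degree 3, and it extends into the gadgets by Lemma 4.2.

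Conversely, take a solution. Let $\lambda(g)$ be $x_{e_g}$ if $g$ has degree 3, and a label witnessing membership in $R_g$ otherwise. For an arc $(s,g)$, the port at $s$ has value $\lambda(s)$, so the port at $g$ has value $N-1-\lambda(s)$. The head $g$ has degree 2, and the definition of $R_g$ shows that the arc is satisfied. $\square$

The gadgets have triangles among their turn graphs. Any odd cycle can take their place.

**Lemma 4.4.** *Fix an odd $\ell\ge5$. Let $v$ be a vertex of degree 3 in a system, with $\Gamma_v$ a triangle. The system can be changed, preserving solvability, so that $\Gamma_v$ becomes the cycle $C_\ell$. The other old turn graphs are unchanged, and the new ones are subgraphs of the path on three vertices. Congestion at most 3 is preserved. The change can be made at any set of such vertices in polynomial total time.*

*Proof.* Let $e,f,g$ be the edges at $v$, and let $p$ paths contain both $e$ and $f$. If the congestion is at most 3, one of the two turns involving $e$ is used by only one path, and we name the edges so that $p=1$.

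Attach subtrees $B_1,\dots,B_{\ell-3}$ to $v$, each by a single edge, each of maximum degree at most 3 and with $p$ leaf edges. Block their other edges. If $p=1$, each $B_j$ is just one leaf edge.

Let $Q$ be one of the $p$ paths, with equation $x(Q)=u$. Split it at $v$ into $Q'\ni e$ and $Q''\ni f$. Reserve for $Q$ one leaf edge $h_j$ in each $B_j$, of capacity $u+1$, and replace its equation by

$$x(Q')+x_{h_1}=u,\qquad x_{h_j}+x_{h_{j+1}}=u\quad(1\le j<\ell-3),\qquad x_{h_{\ell-3}}+x(Q'')=u.$$

With the blocked edges included, each of these is the equation of a path through $v$. As $\ell-3$ is even, they force $x_{h_{\ell-3}}=x(Q')$ and hence $x(Q)=u$. Conversely, an old solution extends by giving $h_1,h_2,\dots$ the values $x(Q'')$ and $x(Q')$ alternately.

Now $\Gamma_v$ is the cycle through $e$, the top edges of $B_1,\dots,B_{\ell-3}$, $f$ and $g$. Inside $B_j$ no path uses two sibling edges, which gives the claim on the new turn graphs. If $p=1$, each new edge lies on two paths. The number of paths on every old edge, and on every turn at another old vertex, is unchanged, and no right-hand side grows. So each application adds a part whose size is polynomial in the original system. $\square$

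We use the following theorem [GSS01, Gro07]: *if $\mathcal G$ is a recursively enumerable graph class of unbounded treewidth, then satisfiability of binary CSPs on graphs from $\mathcal G$ cannot be decided in polynomial time unless $\mathrm{FPT}=\mathrm W[1]$.*

**Theorem 4.5.** *Let $\mathcal C$ be closed under subgraphs and contain a non-bipartite graph. The following hold even if all commodity weights are 1.*

- (a) *If $\mathcal C$ is recursively enumerable and has unbounded treewidth, then $\mathrm{FZ}_3(\mathcal C)$ is not solvable in polynomial time unless $\mathrm{FPT}=\mathrm W[1]$.*
- (b) *$\mathrm{FZ}_\infty(\mathcal C)$ is strongly NP-hard.*

*Proof.* Fix an odd cycle $C_\ell\in\mathcal C$. Every graph on at most three vertices other than the triangle is a subgraph of $C_\ell$, and so belongs to $\mathcal C$.

(a) The thin graphs in $\mathcal C$ form a recursively enumerable class $\mathcal G$. We claim that it has unbounded treewidth. Take a wall of large treewidth, with all degrees 2 or 3, and subdivide every edge once. The result $H$ is planar, so by [RS86] it is a minor of some graph in $\mathcal C$. Since $H$ has maximum degree 3, that graph contains a subdivision of $H$ as a subgraph. This subdivision is thin, belongs to $\mathcal C$, and has the wall as a minor. The claim follows.

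Given a CSP on $G\in\mathcal G$, apply Lemma 4.3. If $\ell\ge5$, apply Lemma 4.4 at every vertex other than the hub whose turn graph is a triangle. Then apply Lemma 4.1. This is a polynomial reduction to $\mathrm{FZ}_3(\mathcal C)$.

(b) Regard 3-colourability of a graph of minimum degree at least 3, which is NP-hard, as a binary CSP. Replace each vertex of degree $j$ by a cycle of $j$ copies with equality constraints, and give each copy one of the original edges. Then subdivide every edge once, putting equality on one half and the old constraint on the other. This gives an equivalent CSP on a thin bipartite graph.

Apply Lemma 4.3, and expand the hub into a tree of blocked edges so that all degrees become at most 3. Finish with Lemma 4.4, if $\ell\ge5$, and Lemma 4.1. All numbers are polynomially bounded. $\square$

**Corollary 4.6.**

- (a) *Let $\mathcal C$ consist of the bipartite graphs and the triangle. Then $\mathrm{FZ}_\infty(\mathcal C)$ is polynomial on stars, while $\mathrm{FZ}_3(\mathcal C)$ is strongly NP-hard on trees.*
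- (b) *$\mathrm{FZ}_3$ is W[1]-hard when parameterized by the maximum degree of the tree, even if only one vertex has degree above 3.*

*Proof.* (a) Such a star has three edges or is covered by Proposition 3.1. For hardness, apply Lemmas 4.3 and 4.1 to the thin bipartite CSP just constructed.

(b) Finding a clique of size $\kappa\ge4$ is a binary CSP on $K_\kappa$. The same replacement gives a thin graph with $O(\kappa^2)$ vertices, and this number is the degree of the hub. $\square$

## 5 Upper bounds: turn degree

**Lemma 5.1.** *Let $H$ be a graph with $N$ vertices and maximum degree at most $d$, where $d\ge2$. In polynomial time one can compute a probability distribution on at most $N+1$ vertex sets, each inducing treewidth at most 2, that covers every vertex with probability at least $3/(d+1)$.*

*Proof.* A *state* is a pair $(J,K)$, where $J$ is a simple graph on a subset of $V(H)$ and $K\subseteq V(H)\setminus V(J)$. Start from $(H,\emptyset)$.

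- If $J$ has a vertex of degree at most 2, fix one. The state has a single successor, obtained by moving this vertex to $K$ and making its neighbours adjacent.
- Otherwise the successors are the states $(J-x,K)$ for all $x\in V(J)$.

No degree ever increases, and after $N$ steps $J$ is empty.

Let $K^*$ be the final set of such a sequence. By backward induction, $J[K^*\cap V(J)]$ has treewidth at most 2 at every stage. Undoing a step of the second kind does not change this graph. Undoing a step of the first kind adds a vertex adjacent to a clique of size at most 2, and possibly deletes an edge. In particular $H[K^*]$ has treewidth at most 2.

Give each state a vector $\varphi$, with $\varphi_x=1$ on $K$, $\varphi_x=\min\{1,3/(\deg_Jx+1)\}$ on $V(J)$, and $\varphi_x=0$ elsewhere. The average of $\varphi$ over the successors of a state is at least its own $\varphi$, in every coordinate. This is clear for a step of the first kind. For the second kind, let $M=|V(J)|$ and let $x$ have degree $j\ge3$. The average at $x$ is

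$$\frac1M\Big(j\cdot\frac3j+(M-1-j)\frac3{j+1}\Big)=\frac3{j+1}.$$

Maintain a list of states $s$ for which the linear system

$$\mu\ge0,\qquad\sum_s\mu_s=1,\qquad\sum_s\mu_s\varphi_x(s)\ge\frac3{d+1}\quad(x\in V(H))$$

is feasible. The initial state alone is such a list. In each round, replace all states by their successors, which preserves feasibility, and retain only the support of a basic solution. It has at most $N+1$ states. After $N$ rounds every $\varphi(s)$ is the incidence vector of a final set, and $\mu$ is the required distribution. $\square$

We apply this lemma at all vertices of the rooted tree at once, so we must make sure that the losses do not multiply. Call $f\in D_v$ *fresh* if no commodity uses both $f$ and the parent edge of $v$. All edges at the root are fresh.

**Lemma 5.2.** *The sets $Z_f$ of the fresh edges $f$ are pairwise disjoint.*

*Proof.* Let $g\in Z_f\cap Z_{f'}$ with $f\ne f'$. Both $f$ and $f'$ lie on the way from the root to $g$, say with $f$ above $f'$. Some commodity uses $f$ and $g$. It then uses $f'$ and the edge just above $f'$, so $f'$ is not fresh. $\square$

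**Theorem 5.3.** *Let $k\ge d\ge2$. For congestion at most $k$ and turn degree at most $d$, a feasible set of weight at least $\frac3{d+1}\mathrm{OPT}$ can be found deterministically in time $(n+1)^{O(kd)}$ times a polynomial in the input size.*

*Proof.* At each vertex $v$, apply Lemma 5.1 to the subgraph of $\Gamma_v$ induced by the fresh edges in $D_v$. Add the remaining edges of $D_v$ to every set obtained, and let $\mathcal L_v$ be the resulting list. The added edges are neighbours of the parent edge in $\Gamma_v$, so there are at most $d$ of them. Thus every $\Gamma_v[X]$ with $X\in\mathcal L_v$ has treewidth at most $d+2$. Return the set computed by Lemma 3.2.

For the analysis, let $F^*$ be optimal. Draw $X_v\in\mathcal L_v$ at every $v$ from the distribution of Lemma 5.1, and delete from $F^*$ all sets $Z_f$ with $f\in D_v\setminus X_v$. The remainder is feasible and admissible at every vertex. Only sets $Z_f$ with fresh $f$ are deleted, and by Lemma 5.2 each edge lies in at most one of them. So each edge of $F^*$ survives with probability at least $3/(d+1)$. The returned set is at least as heavy as every outcome. $\square$

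**Remark 5.4.** Solving weighted independent set exactly on each set of Lemma 5.1 gives a $(\Delta+1)/3$-approximation in graphs of maximum degree $\Delta\ge2$. For $\Delta=3$ this is $4/3$, compared with the ratios $3/2$ of [Hoc83] and $5/3$ of [HL97].

## 6 Lower bounds: turn degree

Minzer and Zheng [MZ24, Theorem 1.3] prove the following. *For all $\gamma,\delta>0$ there are arbitrarily large $q$ for which it is NP-hard to distinguish, for a binary CSP with $q$ labels on a bipartite graph, whether some labelling satisfies at least a $1-\delta$ fraction of the edges or every labelling satisfies at most a $q^{-(1-\gamma)}$ fraction.*

We sparsify as in [LM24]. We need exact regularity, and a bound for every subset of the vertices.

**Lemma 6.1.** *Let $D\ge3$ be an integer and $0<\eta<1$. There are $q$ and a randomized polynomial reduction from SAT to binary CSPs with $q$ labels on $D$-regular bipartite multigraphs such that, with $\nu$ the number of vertices:*

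- (i) *for a satisfiable formula, some labelling violates at most $\eta\nu$ edges;*
- (ii) *for an unsatisfiable formula, with probability at least $2/3$, every labelling of every vertex set $S$ satisfies fewer than $|S|+\eta\nu$ edges inside $S$.*

*Proof.* Use the cited theorem with $\gamma=\eta/4$, $\delta=\eta/D$ and $q$ large. Let the $j$-th of its $m$ constraints join the left variable $a_j$ to the right variable $b_j$. For each $j$ create a copy $A_j$ of $a_j$ and a copy $B_j$ of $b_j$, so that $\nu=2m$.

In each of $D$ independent rounds, choose independent uniformly random permutations $\sigma,\tau$ of $\{1,\dots,m\}$ subject to $a_{\sigma(j)}=a_j$ and $b_{\tau(j)}=b_j$ for all $j$. For every $j$, join $A_{\sigma(j)}$ to $B_{\tau(j)}$ by the $j$-th constraint. Each round adds a perfect matching. In case (i), copying a good labelling violates at most $D\delta m\le\eta\nu$ edges.

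For (ii), fix $S$ and a labelling of $S$, and extend the labelling arbitrarily to all vertices. Consider first the experiment in which all values $\sigma(j)$ and $\tau(j)$ are drawn independently and uniformly from their permitted ranges. The $Dm$ edges are then satisfied independently.

Give each original variable the label of an independently chosen uniform copy. The $j$-th edge of a round is satisfied with the same probability as the $j$-th constraint under this random labelling. So the expected number of satisfied edges is at most $Dms$, where $s=q^{-(1-\gamma)}$. Hence at least $t$ edges are satisfied with probability at most

$$\frac{(Dms)^t}{t!}\le e^{Dm}s^t .$$

The actual experiment is this one conditioned on all $2D$ maps being bijections. Since $c!/c^c\ge e^{-c}$, that event has probability at least $e^{-2Dm}$. Take $t=\lceil|S|+\eta\nu\rceil$ and sum over all $S$ and their labellings. The probability that (ii) fails is at most

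$$\sum_Sq^{|S|}\,e^{3Dm}\,q^{-(1-\gamma)(|S|+\eta\nu)}\le\big(2e^{3D/2}q^{-\eta/2}\big)^\nu,$$

because $\gamma-(1-\gamma)\eta\le-\eta/2$. For large $q$ this is at most $1/3$. $\square$

A labelling of a vertex subset is *consistent* if it satisfies all edges inside the subset.

**Lemma 6.2.** *A binary CSP with maximum degree at most $d$, where $d\ge2$, and at most $q$ labels per vertex can be turned in polynomial time into an instance of (1) with all budgets 1, turn degree at most $d$ and congestion at most $(d+1)q^2$. Its optimum is the largest number of vertices that can be labelled consistently.*

*Proof.* Discard vertices without labels. For each remaining vertex $g$, attach to a hub, by one edge, a subtree of maximum degree at most 3 with one leaf edge for each label of $g$. Make every leaf edge a commodity of weight 1 and budget 1. Whenever two leaf edges belong to the same vertex, or represent labels that violate an edge, add the path joining their leaves as a commodity of weight 0 and budget 1.

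Leaf edges have weight 1 and all other edges have weight 0. A set of leaf edges is feasible exactly when it is a consistent labelling. At most $q+\binom q2+dq^2\le(d+1)q^2$ paths meet one subtree. The turn graph of the hub has degree at most $d$, and every other turn graph has at most three vertices. $\square$

**Theorem 6.3.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and let $d\ge3$ and $\varepsilon>0$. For some $k$, $\mathrm{FZ}_k$ with turn degree at most $d$ and all budgets 1 has no polynomial-time approximation with ratio $\max\{4/3,(d+1)/4\}-\varepsilon$.*

*Proof.* Apply Lemma 6.1 with $D=3$, followed by Lemma 6.2. In case (i), omitting one end of each violated edge gives $\mathrm{OPT}\ge(1-\eta)\nu$. In case (ii), let $S$ be consistently labelled. It spans at least $\frac32\nu-3(\nu-|S|)$ edges, all of them satisfied. Therefore

$$3|S|-\tfrac32\nu<|S|+\eta\nu,\qquad\text{that is,}\qquad|S|<\big(\tfrac34+\tfrac\eta2\big)\nu .$$

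The ratio between the two cases tends to $4/3$ as $\eta\to0$.

For $d\ge4$, take also $D=\lfloor d/2\rfloor+1$, and pass to the line graph as in [FGL⁺96, LM24]. The new vertices are the old edges, and their labels are the allowed pairs. Two of them must agree on every shared end. The new degree is at most $2(D-1)\le d$, and a set of new vertices can be labelled consistently exactly when the old edges can be satisfied simultaneously. After Lemma 6.2, OPT is at least $(D/2-\eta)\nu$ in case (i) and less than $(1+\eta)\nu$ in case (ii). This ratio tends to $D/2\ge(d+1)/4$.

For each $\eta$ the congestion is bounded by a constant. If $\eta$ is small enough, an algorithm with the stated ratio would therefore put SAT in BPP. $\square$

## 7 The integrality gap

Let LP be the optimum of (1) with $0\le y\le1$ in place of $y\in\{0,1\}^E$.

**Theorem 7.1.** *On trees of congestion at most $k$, where $k\ge1$, we have $\mathrm{LP}\le\frac{k+1}2\mathrm{OPT}$, and equality is attained. A feasible set of weight at least $(1-\varepsilon)\frac2{k+1}\mathrm{LP}$ can be found in time polynomial in the input size and $1/\varepsilon$, even if $k$ is part of the input.*

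*Proof.* Equality holds on the star with turn graph $K_{k+1}$ and unit weights and budgets [Fer26, Remark 4.6].

Let $y$ be a feasible fractional vector whose entries are multiples of $1/q$, with $q$ even. Root the tree. Replace each edge $e$ by a *chain* of $qy_e\le q$ edges, called *pieces*, and contract $e$ if $y_e=0$. The path $P_i$ now has at most $qu_i$ pieces. Divide it into at most $u_i$ consecutive *sections* of at most $q$ pieces each. Every piece lies in at most $k$ sections.

Two pieces *conflict* if they share a chain or a section. Order the pieces by nondecreasing depth. We bound the number of earlier pieces that conflict with a given piece $p$.

Let $p$ be the $s$-th piece of its chain from the top, and put $t=\max\{s,q/2\}\le q$. Let $U$ consist of the first $t$ pieces on the way from $p$ to the root, including $p$, or of all of them if there are fewer. Then $U$ contains the earlier pieces of the chain of $p$.

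We claim that a section $Q\ni p$ has at most $q-t$ earlier pieces outside $U$. Let $j$ be the number of pieces from the highest vertex of $Q$ down to $p$, including $p$. If $j\ge t$, then $U\subseteq Q$ and $|U|=t$, and the claim follows. If $j<t$, these $j$ pieces lie in $U$, and the pieces below $p$ come later. Only the other branch of $Q$ remains, and it has at most $j$ pieces that are no deeper than $p$. There are two cases.

- If $t=q/2$, then $j<q-t$.
- If $t=s>q/2$, then $j<s$. The highest vertex of $Q$ is then an inner vertex of the chain of $p$, so $Q$ has no other branch.

This proves the claim. The number of earlier pieces that conflict with $p$ is therefore at most

$$t-1+k(q-t)\le\frac{(k+1)q}2-1,$$

since $t\ge q/2$. Greedy colouring thus divides the pieces into $(k+1)q/2$ classes without conflicts, some possibly empty.

A class has at most one piece of each chain and at most $u_i$ pieces on $P_i$. So it defines a feasible set of original edges. Each edge $e$ occurs in exactly $qy_e$ of these sets, and hence their average weight is $\frac2{k+1}\sum_ew_ey_e$. Taking a rational optimal $y$ proves the bound.

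For the algorithm, round an optimal $y$ down to multiples of $1/q$, where $q=2\lceil n/\varepsilon\rceil$. An edge with $y_e>0$ is feasible by itself, so it has $w_e\le\mathrm{LP}$. The rounding therefore loses at most $\varepsilon\,\mathrm{LP}$. Colour the at most $nq$ pieces and return the heaviest class. $\square$

## 8 Scope and priority

No proof depends on a computation. All results on (1) concern trees with hard budgets. The external results behind the lower bounds are the standard hardness of 3-colourability and of the parameterized clique problem, together with [GSS01, Gro07], [RS86] and [MZ24]. We use them as stated and have not rechecked their proofs.

The comparison with [FLPP26] rests on the main text of that paper. Its algorithm for fixed congestion appears in an appendix that we have not compared, and it may contain arguments close to Lemmas 3.2 and 5.2. We claim no priority for those two lemmas.
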